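\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{note}{Note}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{The Exact Small-Uncertainty Limit of Distributed Memory Control for Fuzzy Multi-Agent Systems on Graphs of Subexponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best decay rate that any distributed protocol can guarantee across a family of discrete-time heterogeneous multi-agent systems with small time-varying fuzzy uncertainty. Each agent measures the usual weighted sum of relative states. Protocols may be nonlinear, time-varying and different at every agent, with unlimited memory and unlimited messages travelling one edge per step. The networks are pinned, have subexponential growth, and use finitely many weights and controllable nominal models. The optimal rate is shown to equal the growth exponent $\Gamma$ of the motions that an agent cannot detect in time. If $\Gamma>1$, then for every positive uncertainty level some network in the family is stabilized by no protocol. If $\Gamma<1$, linear protocols stabilize all the networks at one common positive level. For a common nominal state matrix $A$, the exponent is $\rho(A)$ times a graph constant, which is computed for rings, tori and undirected networks with one pinned agent. On vertex-transitive networks with a known bound on the initial state, memory alone approaches the limit, without any messages. If neighbouring agents have no nominal eigenvalue in common, then $\Gamma=0$. The impossibility proof combines a nonlinear Perron vector with the Lov\'asz local lemma.
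\end{abstract}

\section{Introduction}

A large multi-agent system (MAS) must cope with two difficulties. Its agents are known only approximately, and each agent sees only a small part of the network. Kong \cite{kong} treats the first with interval type-2 Takagi--Sugeno (IT2 T-S) models, and the second with an event-triggered controller that feeds back the last $\kappa$ values of a relative signal. The outcome is a sufficient matrix inequality for a given network. When such a test fails, it does not tell us whether longer memory, more controller rules or richer communication would have succeeded. This paper asks what can be achieved by any of these means as the network grows.

The classical limits concern identical linear controllers. Suppose that the nonzero Laplacian eigenvalues range from $\alpha$ to $\beta$. For single-input agents, You and Xie \cite{youxie} showed that a common static gain achieves consensus exactly when the Mahler measure, the product of the moduli of the unstable eigenvalues, is below $(\beta+\alpha)/(\beta-\alpha)$. Gu, Marinovici and Lewis \cite{gu} used a dynamic filter to relax this to $(\sqrt\beta+\sqrt\alpha)/(\sqrt\beta-\sqrt\alpha)$. Tegling, Bamieh and Sandberg \cite{tegling} proved that high-order consensus with fixed gains loses stability in growing networks. These arguments work one Laplacian eigenvalue at a time, which is not possible for nonlinear or agent-dependent controllers.

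The closest general impossibility result is due to Farnam and Sarlette \cite{farnam}. They allow nonlinear controllers with communication, and use the finite speed of information to rule out string stability in a chain of double integrators. Their controllers are identical along the chain, and their conclusion concerns amplification as the chain grows, so each finite chain may still be stable. Finite-speed arguments also give lower bounds in distributed optimization \cite{scaman}. To our knowledge, no earlier result identifies the threshold beyond which asymptotic stability itself is lost under every protocol.

The main obstacle is that fuzzy uncertainty is multiplicative. It has no effect on an agent that is at the origin. An agent that reaches the origin, even by a lucky guess, might therefore serve as a reference for the others. To prove instability, one must make all relevant agents wrong at once, and do so forever.

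The contributions are the following. Apart from Theorem~\ref{th:obstruction}, which holds on every graph, they assume finitely many agent types and weights and subexponential growth (Assumptions A1 and A2 below).
\begin{enumerate}
\item A lower bound on state growth is proved for every finite network and every protocol (Theorem~\ref{th:obstruction}).
\item In the limit of small uncertainty, the optimal rate over a family is identified exactly, and linear periodic protocols approach it (Theorem~\ref{th:main}).
\item On vertex-transitive networks with a known bound on the initial state, the same rate is approached using only each agent's memory of its own signal (Theorem~\ref{th:memory}).
\item For a common state matrix, the limit depends on its spectral radius rather than its Mahler measure. The obstruction disappears when neighbours have disjoint spectra (Theorem~\ref{th:values}). For fully actuated agents with a common state matrix on tori, an event-triggered memory controller of the form used in \cite{kong} approaches the optimum over all protocols (Theorem~\ref{th:fir} and Section~4).
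\end{enumerate}

Section~2 introduces the model, the protocols and the exponent $\Gamma$. Section~3 proves the theorems. Section~4 evaluates them on examples and shows that the growth assumption cannot be dropped. Section~5 concludes.

\subsection*{Notations:}
The symbol $|\cdot|$ denotes the maximum norm and its induced matrix norm, $\|\cdot\|$ the Euclidean norm, and $\rho(\cdot)$ the spectral radius. Vector inequalities are entrywise, and $\one$ is the vector of ones. For a stacked vector $x=(x_1,\dots,x_N)$ and $v>0$ in $\mathbb R^N$, put $|x|_v=\max_j|x_j|/v_j$. For an $N\times N$ matrix $M$, put $(Mx)_i=\sum_jM_{ij}x_j$.

\section{Model Description and Problem Formulation}

This section describes the agents and their information, and then defines the quantity that governs the problem.

\subsection*{Uncertain Fuzzy Multi-Agent Systems:}

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$ and obeys
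\begin{equation}\label{eq:fuzzy}
x_i(t+1)=\sum_l m^i_l(t)\big(A^i_lx_i(t)+B^i_lu_i(t)\big),\qquad m^i_l(t)\ge0,\quad\sum_lm^i_l(t)=1 .
\end{equation}
In an IT2 model the memberships are known only to lie in intervals. We allow them to vary arbitrarily in time, as membership-independent conditions such as those of \cite{kong} do. Around a nominal pair $(A_i,B_i)$, we work with
\begin{equation}\label{eq:plant}
x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t),\qquad|w_i(t)|\le\varepsilon\big(|x_i(t)|+|u_i(t)|\big),
\end{equation}
and call $\varepsilon$ the uncertainty level. Write $\mathbf A=\operatorname{diag}\{A_1,\dots,A_N\}$.

\begin{note}
System \eqref{eq:plant} is exactly \eqref{eq:fuzzy} with unrestricted memberships when the rules are the vertices of the polytope $\{(A_i+\Delta,B_i+\Delta'):|\Delta|,|\Delta'|\le\varepsilon\}$. Our positive results thus cover every fuzzy agent whose local models lie in this polytope. Our negative results use only $|w_i|\le\varepsilon|x_i|$. They cover every fuzzy agent whose admissible memberships can produce all pairs $(A_i+\Delta,B_i)$ with $|\Delta|\le\varepsilon$. For scalar agents, two rules suffice.
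\end{note}

The signal available to agent $i$ is
\begin{equation}
\delta_i(t)=\sum_{j\ne i}a_{ij}\big(x_i(t)-x_j(t)\big)+b_ix_i(t)=(Mx(t))_i ,
\end{equation}
where $a_{ij},b_i\ge0$. Agent $i$ \emph{hears} $j$ if $a_{ij}>0$, and is \emph{pinned} if $b_i>0$. Let $d(i,j)$ be the length of a shortest chain from $i$ to $j$ in which each agent hears the next, with $d(i,j)=\infty$ if there is none. Put $\cU_i(r)=\{j:d(i,j)\le r\}$. The \emph{undirected distance} ignores edge directions.

A network $\cN$ consists of the weights and nominal pairs. We study families $\cF$ of networks with the following properties.
\begin{description}
\item[A1.] The pairs $(A_i,B_i)$ come from a finite list of controllable pairs, and the weights come from a finite list. Every agent $i$ has $d(i,j)<\infty$ for some pinned $j$.
\item[A2.] The largest number $V(r)$ of agents within undirected distance $r$ of one agent, over all of $\cF$, is finite, and $V(r)^{1/r}\to1$.
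\end{description}
Assumption A2 holds for rings and grids, and for agents placed in physical space with a minimum separation and a bounded link length.

\subsection*{Distributed Protocols with Memory:}

A \emph{protocol} is any collection of maps
\begin{equation}\label{eq:protocol}
u_i(t)=\pi_{i,t}\big(\delta_j(s):\ s\ge0,\ s+d(i,j)\le t\big).
\end{equation}
No regularity is required, and the maps may be designed with full knowledge of $\cN$ and $\varepsilon$. Thus each agent may remember everything and may send everything it knows to the agents that hear it, who receive it one step later. A protocol is \emph{message-free} if $u_i(t)$ depends only on $\delta_i(0),\dots,\delta_i(t)$.

\begin{note}
The class \eqref{eq:protocol} contains all fuzzy, adaptive and event-triggered schemes driven by these signals. It does not give an agent its absolute state or the separate differences $x_i-x_j$. The trigger in \cite{kong} reads absolute states. However, a stability certificate that uses only the triggering inequality, and holds for all controller memberships, also covers zero triggering error with constant controller memberships. That closed loop has the form \eqref{eq:protocol}, so our lower bounds apply to all such certificates.
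\end{note}

\subsection*{Hidden Motions:}

Fix an integer $r\ge1$. A sequence $z=(z(0),\dots,z(r))$ of stacked vectors generates the motion
\[
\xi(0)=z(0),\qquad\xi(t)=\mathbf A\xi(t-1)+z(t)\quad(1\le t\le r).
\]
The measurements of this motion that reach agent $i$ in time to affect its state at time $r$ are
\[
\cD_iz=\big((M\xi(t))_j:\ t+d(i,j)\le r-1\big).
\]
For $\eta\ge0$ and $v\in\mathbb R^N$ with $v\ge0$, define
\begin{equation}\label{eq:F}
F^{r,\eta}_i(v)=\max\big\{|\xi_i(r)|:\ \cD_iz=0,\ |z_j(0)|\le v_j,\ |z_j(t)|\le\eta v_j\text{ for all }j\text{ and }t\ge1\big\}.
\end{equation}
This is the largest displacement that can be hidden from agent $i$. It is found by $n$ linear programs involving only the agents in $\cU_i(r)$. Next put
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\lambda^{r,\eta}(\cN)=\inf\{\lambda:\ F^{r,\eta}(v)\le\lambda v\text{ for some }v>0\},\\
g_r=\lim_{\eta\downarrow0}\ \sup_{\cN\in\cF}\lambda^{r,\eta}(\cN),\qquad\Gamma=\inf_{r\ge1}g_r^{1/r}.
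\end{gathered}
\end{equation}
The limit exists by monotonicity in $\eta$. The weights $v$ account for cascades, which can be stable even though they amplify errors along the way. The unweighted counterpart is
\[
\bar g_r=\sup_{\cN\in\cF}\max_iF_i^{r,0}(\one),\qquad\bar\Gamma=\inf_{r\ge1}\bar g_r^{1/r}.
\]

Two lemmas will be needed. The first is the symmetric Lov\'asz local lemma.

\begin{lemma}[{\cite[Corollary 5.1.2]{alon}}]\label{le:lll}
Suppose that each of finitely many events has probability at most $1/(3V)$ and is mutually independent of all but at most $V-1$ of the others. Then with positive probability none of them occurs.
\end{lemma}

The second uses standard arguments from nonlinear Perron--Frobenius theory \cite{lemmens} and optimal recovery \cite{micchelli}.

\begin{lemma}\label{le:F}
Let $\eta>0$, $F=F^{r,\eta}$ and $\lambda=\lambda^{r,\eta}(\cN)$.
\begin{enumerate}
\item[(a)] There is a nonzero $v\ge0$ with $F(v)\ge\lambda v$.
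\item[(b)] For each $v>0$ there are linear maps $Y_i$ such that, for all $z$,
\[
|\xi_i(r)-Y_i\cD_iz|\le F_i(v)\max\Big\{|z(0)|_v,\ \eta^{-1}\max_{t\ge1}|z(t)|_v\Big\}.
\]
\item[(c)] $\min_iF_i(\one)\le\lambda\le\max_iF_i(\one)$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} The map $F$ is order preserving and positively homogeneous. By compactness it is upper semicontinuous, jointly in $v\ge0$ and $\eta\ge0$. If $v^k\to v$ in the nonnegative orthant, then $v^k\ge(1-o(1))v$. Hence $F$ is also lower semicontinuous in $v$.

(a) For $\tau>0$, Brouwer's theorem gives a point $v_\tau$ of the unit simplex with $F(v_\tau)+\tau\one=\lambda_\tau v_\tau$. Then $v_\tau>0$, so $\lambda_\tau\ge\lambda$. Take a limit point of $v_\tau$ as $\tau\downarrow0$.

(b) The maximum on the right is a norm on $z$. On $\ker\cD_i$, each coordinate of $\xi_i(r)$ is a linear functional of norm at most $F_i(v)$. Extend it to all $z$ with the same norm by the Hahn--Banach theorem. The coordinate minus this extension vanishes on $\ker\cD_i$, so it is a linear function of $\cD_iz$. These functions are the rows of $Y_i$.

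(c) For the upper bound take $v=\one$. If $v>0$, $F(v)\le\lambda'v$ and $v_i$ is the smallest entry of $v$, then $v_iF_i(\one)\le F_i(v)\le\lambda'v_i$. \hfill$\square$

\begin{note}\label{no:finite}
By A1 and A2, for fixed $r$ and $v=\one$ there are only finitely many different problems \eqref{eq:F}, up to relabelling. Hence $F_i^{r,\eta}(\one)\to F_i^{r,0}(\one)$ uniformly over $\cF$, and Lemma~\ref{le:F}(c) gives $\Gamma\le\bar\Gamma$. Call a network vertex-transitive if the permutations preserving the weights and the matrices $A_i$ act transitively. In that case $F_i^{r,\eta}(\one)$ does not depend on $i$. For a family of such networks, $\Gamma=\bar\Gamma$.
\end{note}

\subsection*{Problem Description:}

Let $\cR(\cN,\varepsilon)$ be the infimum of the numbers $\mu>0$ for which some protocol and some constant $C$ give $|x(t)|\le C\mu^t$ along every solution of \eqref{eq:plant} with $|x(0)|\le1$. The problem is to determine
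\[
\cR(\cF)=\lim_{\varepsilon\downarrow0}\ \sup_{\cN\in\cF}\cR(\cN,\varepsilon).
\]
Both the protocol and $C$ may depend on the network. In particular, no uniform bound on transients is imposed.

\section{Main Results}

\subsubsection*{An Obstruction for Every Protocol:}

\begin{theorem}\label{th:obstruction}
Let $r\ge1$ and $0<\varepsilon\le1$. Let $\cN$ be any network, and let the integer $V$ bound the number of agents within undirected distance $4r$ of any agent. Put
\[
q=3(r+1)V,\qquad\ell=\frac{\varepsilon}{4q},\qquad\eta=\ell^r,\qquad G=\frac{\varepsilon\,\lambda^{r,\eta}(\cN)}{12(r+1)V^2}.
\]
For every protocol and every initial state with all $x_j(0)\ne0$, there are $c>0$ and a solution with $|w_j(t)|\le\varepsilon|x_j(t)|$ such that
\[
|x(k(r+1))|\ge c\,G^k\qquad(k=1,2,\dots).
\]
\end{theorem}

\textbf{Proof:} Write $F=F^{r,\eta}$ and $\lambda=\lambda^{r,\eta}(\cN)$, and assume $\lambda>0$, since otherwise there is nothing to prove. Take $v$ from Lemma~\ref{le:F}(a), scaled so that $|x_j(0)|\ge v_j$ for all $j$. We construct admissible $w(0),\dots,w(r)$ for which
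\begin{equation}\label{eq:goal}
|x_j(r+1)|\ge Gv_j\quad\text{for all }j.
\end{equation}
Once the past is fixed, the protocol from time $r+1$ onward again has the form \eqref{eq:protocol}. Also $F(Gv)\ge\lambda Gv$. The construction can therefore be repeated with $Gv$ in place of $v$, and this proves the theorem.

\emph{Step 1: a random perturbation.} For each $i$, let $z^i$ attain the maximum in \eqref{eq:F}, and let $\xi^i$ be its motion. We may take $z^i_j=0$ for $j\notin\cU_i(r)$, because these components affect neither $\cD_iz^i$ nor $\xi^i_i(r)$. For each $j$, at most $V$ indices $i$ then have $z^i_j\ne0$.

Let $\theta_i$ and $\phi_{i,t}$, for $0\le t<r$, be independent and uniform on $\{1/q,2/q,\dots,1\}$. Put $\phi_{i,r}=0$, and fix a unit vector $\mathbf e\in\mathbb R^n$. Define
\begin{equation}
w_j(t)=\frac\varepsilon2\Big(\frac1V\sum_i\theta_iz^i_j(t)+\ell^t\phi_{j,t}v_j\mathbf e\Big),\qquad0\le t\le r .
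\end{equation}
Since $\eta\le\ell^t$ for $t\le r$, we have
\begin{equation}\label{eq:wsize}
|w_j(t)|\le\varepsilon\ell^tv_j .
\end{equation}
Run the closed loop with this $w$, ignoring admissibility for the moment. Let $E_i$ be the event that
\[
|x_i(t+1)|<\ell^{t+1}v_i\ \text{ for some }0\le t<r,\qquad\text{or}\qquad|x_i(r+1)|<Gv_i .
\]
If no $E_i$ occurs, then $w$ is admissible by \eqref{eq:wsize}, and \eqref{eq:goal} holds. The event $E_i$ is empty when $v_i=0$, so let $v_i>0$ in Steps 2 and 3.

\emph{Step 2: the intermediate times.} Let $t<r$, and fix all variables except $\phi_{i,t}$. Then $x_i(t)$ and $u_i(t)$ are fixed. The $q$ possible values of $x_i(t+1)$ are at mutual distance at least $\varepsilon\ell^tv_i/(2q)=2\ell^{t+1}v_i$. At most one of them has norm below $\ell^{t+1}v_i$, so this happens with probability at most $1/q$.

\emph{Step 3: the final time.} Fix all variables except $\theta_i$, and change $\theta_i$ by $\vartheta$. We claim that $\delta_j(t)$ and $u_j(t)$ do not change whenever $t+d(i,j)\le r$.

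This is clear for $t=0$. Let $t\ge1$, assume the claim for earlier times, and let $t+d(i,j)\le r$. If $l\in\cU_j(1)$ and $s<t$, then $s+d(i,l)\le r$, so $u_l(s)$ is unchanged. Hence $x_l(t)$ changes by exactly $\frac{\varepsilon\vartheta}{2V}\xi^i_l(t-1)$. It follows that $\delta_j(t)$ changes by $\frac{\varepsilon\vartheta}{2V}(M\xi^i(t-1))_j$, which is zero because $\cD_iz^i=0$. The input $u_j(t)$ depends on the signals $\delta_l(s)$ with $s+d(j,l)\le t$. These satisfy $s+d(i,l)\le r$ by the triangle inequality, so they too are unchanged. This proves the claim.

In particular, $u_i(0),\dots,u_i(r)$ do not depend on $\theta_i$, and $x_i(r+1)$ changes by $\frac{\varepsilon\vartheta}{2V}\xi^i_i(r)$. Since $|\xi^i_i(r)|=F_i(v)\ge\lambda v_i$, the $q$ possible values of $x_i(r+1)$ are at mutual distance at least $\varepsilon\lambda v_i/(2qV)=2Gv_i$. At most one of them has norm below $Gv_i$. Together with Step 2, this gives
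\[
\Pr(E_i)\le\frac{r+1}q=\frac1{3V}.
\]

\emph{Step 4: locality.} The state $x_j(t+1)$ is a function of $w_j(t)$ and of the states $x_l(s)$ with $s\le t$ and $s+d(j,l)\le t+1$. By induction, $x_j(t)$ depends on $w_l(s)$ only if $s+1+d(j,l)\le t$. Thus $E_i$ is determined by the $w_l$ with $l\in\cU_i(r)$. These are determined by the random variables indexed by agents within undirected distance $2r$ of $i$. Consequently $E_i$ is mutually independent of all $E_k$ with $k$ at undirected distance more than $4r$ from $i$. By Lemma~\ref{le:lll}, some outcome avoids every $E_i$. \hfill$\square$

\begin{note}
In Step 3, agent $i$ has to guess a number $\theta_i$ that other agents may see but it cannot. Using the local lemma to make all guesses wrong is an idea from hat guessing games on graphs; see \cite{hat} and the references there.
\end{note}

\subsubsection*{The Exact Limit:}

\begin{theorem}\label{th:main}
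Under A1 and A2,
\[
\cR(\cF)=\Gamma=\lim_{r\to\infty}g_r^{1/r}.
\]
More precisely, the following statements hold.
\begin{enumerate}
\item[(a)] Let $0<\mu<\Gamma$ and $\varepsilon>0$. There is a network in $\cF$ on which every protocol, from every initial state with all $x_j(0)\ne0$, has a solution with $\limsup_t\mu^{-t}|x(t)|=\infty$.
\item[(b)] Let $\mu>\Gamma$. There is $\varepsilon>0$ such that every $\cN\in\cF$ has a linear periodic protocol with $|x(t)|\le C_\cN\mu^t|x(0)|$ along all solutions. Its period, memory per agent and message dimension are bounded over $\cF$.
\end{enumerate}
\end{theorem}

\textbf{Proof:} (a) We prove this for every $0<\mu<\Gamma^+:=\limsup_rg_r^{1/r}$, and we may assume $\varepsilon\le1$. By A2, there is $r$ with
\[
\frac{\varepsilon g_r}{12(r+1)V(4r)^2}>\mu^{r+1}.
\]
For every $\eta>0$ we have $\sup_\cN\lambda^{r,\eta}(\cN)\ge g_r$. Hence Theorem~\ref{th:obstruction}, with $V=V(4r)$, applies to some network with $G>\mu^{r+1}$.

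(b) Choose $r$, $\eta\in(0,1]$ and $\lambda<\mu^r$ such that each network has a vector $v>0$ with $F^{r,\eta}(v)\le\lambda v$. Take the maps $Y_i$ from Lemma~\ref{le:F}(b). By A1, there is a finite list of gains $K_i$ with $(A_i+B_iK_i)^n=0$. Agent $i$ runs the observer
\begin{equation}\label{eq:observer}
\hat x_i(t+1)=A_i\hat x_i(t)+B_iu_i(t)+c_i(t),\qquad\hat x_i(0)=0,
\end{equation}
and applies $u_i=K_i\hat x_i$. Put $e=x-\hat x$, and define the residual $y=\delta-M\hat x=Me$. The correction $c_i$ is zero except at the last step of each block of $r$ steps, where
\begin{equation}\label{eq:correction}
c_i(kr+r-1)=Y_i\big(y_j(kr+s):\ s\ge0,\ s+d(i,j)\le r-1\big).
\end{equation}
Agent $l$ computes $\hat x_l(t)$ at time $t-1$, so agent $j$ can form $y_j(t)$ at time $t$. If the residuals of the current block are relayed, those in \eqref{eq:correction} arrive in time. This is therefore a protocol of the form \eqref{eq:protocol}, and its size is bounded by A2.

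Apply Lemma~\ref{le:F}(b) with $z(0)=e(kr)$ and $z(s)=w(kr+s-1)$. Since $e(kr+s)=\xi(s)$ for $s<r$, and $e_i(kr+r)=\xi_i(r)-Y_i\cD_iz$, we obtain
\begin{equation}\label{eq:contract}
|e(kr+r)|_v\le\lambda\max\Big\{|e(kr)|_v,\ \eta^{-1}\max_{0\le s<r}|w(kr+s)|_v\Big\}.
\end{equation}
Let $W_t=\max_{s<t}\mu^{-s}|w(s)|_v$, with $W_0=0$. The constants $C,C'$ below do not depend on the network or on $v$. Inside a block, $e(t+1)=\mathbf Ae(t)+w(t)$ with $\mathbf A$ block diagonal. Together with \eqref{eq:contract} and $\lambda<\mu^r$, this gives
\[
|e(t)|_v\le C\mu^t\big(|x(0)|_v+W_t\big).
\]
Moreover, with $c=0$ at negative times,
\[
c(t-1)=\mathbf Ae(t-1)+w(t-1)-e(t),\qquad\hat x_i(t)=\sum_{s=1}^n(A_i+B_iK_i)^{s-1}c_i(t-s).
\]
Hence $|x(t)|_v+|u(t)|_v\le C'\mu^t(|x(0)|_v+W_t)$. Take $\varepsilon=1/(2C')$. Then \eqref{eq:plant} gives $\mu^{-t}|w(t)|_v\le\frac12(|x(0)|_v+W_t)$, so $W_t\le|x(0)|_v$ by induction. Thus $|x(t)|_v\le2C'\mu^t|x(0)|_v$.

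The two parts give $\Gamma^+\le\cR(\cF)\le\Gamma\le\liminf_rg_r^{1/r}$, so all these numbers coincide. \hfill$\square$

\subsubsection*{Memory in Place of Messages:}

The messages in Theorem~\ref{th:main}(b) can be encoded in the motion of the agents. The construction combines signalling through the plant, an idea going back to Witsenhausen \cite{wits}, with a shrinking quantizer \cite{brockett}.

\begin{theorem}\label{th:memory}
Assume A1 and A2, and let $\mu>\bar\Gamma$. There are $\varepsilon>0$ and $C$ such that every network in $\cF$ has a message-free protocol with $|x(t)|\le C\mu^t$ along all solutions with $|x(0)|\le1$. In particular, for vertex-transitive networks, restricting to message-free protocols does not change $\cR(\cF)$.
\end{theorem}

\textbf{Proof:} By Note~\ref{no:finite}, there are $r$, $\eta\in(0,1]$ and $\lambda<\mu^r$ with $F^{r,\eta}(\one)\le\lambda\one$ throughout $\cF$, and the maps $Y_i$ can be taken from a finite list. All constants below are independent of the network.

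Use \eqref{eq:observer} and \eqref{eq:correction}, but round each $y_j(t)$ and $c_j(t)$ to the grid $\zeta\mu^t\mathbb Z^n$, where $0<\zeta\le1$. The error dynamics do not involve $u$ except through $w$, so we are free to modify the input. We shall maintain
\begin{equation}\label{eq:invariant}
|e(kr)|\le\mu^{kr},\qquad|w(kr+s)|\le\eta\mu^{kr}\quad(0\le s<r).
\end{equation}

\emph{Step 1: finitely many messages.} As long as \eqref{eq:invariant} holds, the quantities $e(t)$, $y(t)$, $c(t)$ and $M(\mathbf Ae(t)+w(t))$ have norm at most $C_1\mu^t$. The first three bounds use $w$ only before time $t$. Rounding adds at most $C_2\zeta\mu^{kr}$ to the right side of \eqref{eq:contract}. Here $C_1$ and $C_2$ do not depend on $\zeta$. Fix $\zeta$ with $\lambda+C_2\zeta\le\mu^r$, so that the first bound in \eqref{eq:invariant} passes from one block to the next.

At time $t$, agent $j$ has to announce its rounded correction and the rounded residuals of the current block that it holds. In grid units, this is a bounded list of bounded integers. Encode it as one integer $\nu_j(t)\in\{0,\dots,Z-1\}$, where $Z$ is a constant.

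\emph{Step 2: signalling.} Choose colours $\chi(j)\in\{1,\dots,V(2)\}$ so that distinct agents within undirected distance two have different colours. Choose vectors $\psi_j$ with $|B_j\psi_j|=1$ from a finite list. For a constant $\Lambda\ge1$, apply
\[
u_j(t)=K_j\hat x_j(t)+\mu^t\Lambda^{\chi(j)}\nu_j(t)\psi_j .
\]
Suppose that agent $i$ has decoded all messages sent before time $t$ by the agents it hears. By \eqref{eq:observer}, it then knows their estimates $\hat x_j(t)$. At time $t+1$ it can compute
\begin{multline*}
\delta_i(t+1)-\sum_jM_{ij}(A_j+B_jK_j)\hat x_j(t)\\
=\mu^t\sum_jM_{ij}\Lambda^{\chi(j)}\nu_j(t)B_j\psi_j+\big(M(\mathbf Ae(t)+w(t))\big)_i .
\end{multline*}
Let $m_->0$ and $m_+$ bound the moduli of the nonzero entries of $M$. Consider two different tuples $(\nu_j)_{j\in\cU_i(1)}$, and let $h\ge1$ be the highest colour at which they differ. The corresponding values of the first term on the right differ in norm by at least
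\[
\mu^t\Lambda^{h-1}\big(m_-\Lambda-m_+V(1)Z\big).
\]
Fix $\Lambda$ so that the bracket exceeds $2C_1$. The last term has norm at most $C_1\mu^t$, so the nearest tuple is the true one. Every message is thus recovered from $\delta_i$ alone, one step after it is sent.

\emph{Step 3: the uncertainty level.} Since $A_j+B_jK_j$ is nilpotent, the bounds on $e$, $c$ and $\nu$ give $|x(t)|+|u(t)|\le C\mu^t$. Choose $\varepsilon$ with $\varepsilon C\mu^s\le\eta$ for $0\le s<r$.

We conclude by induction on $t$, starting from $|e(0)|\le1$. Suppose that the bounds on $w$ hold, and that the messages are correctly decoded, for all times before $t$. Step 1 bounds $e(t)$, $y(t)$ and $c(t)$, so $\nu(t)$ is in range. Step 3 then bounds $x(t)$, $u(t)$ and $w(t)$, and Step 2 shows that $\nu(t)$ is correctly decoded. On histories that cannot occur, the protocol is defined arbitrarily. The last assertion follows from Note~\ref{no:finite} and Theorem~\ref{th:main}. \hfill$\square$

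\subsubsection*{Evaluation of the Limit:}

Consider the random walk that moves from $j$ to $l$ with probability $a_{jl}/M_{jj}$ and is killed with probability $b_j/M_{jj}$. Let $p_i(r)$ be the probability that the walk started at $i$ leaves $\cU_i(r-1)$ before it is killed. Let $\gamma$ be the value of $\Gamma$ for the scalar agents $A_i=B_i=1$ on the graphs of $\cF$.

\begin{theorem}\label{th:values}
Assume A1 and A2.
\begin{enumerate}
\item[(a)] If all agents have the same nominal state matrix $A$, then $\cR(\cF)=\rho(A)\gamma$, and
\begin{equation}\label{eq:walk}
\limsup_r\Big(\sup_\cN\min_ip_i(r)\Big)^{1/r}\le\gamma\le\inf_r\Big(\sup_\cN\max_ip_i(r)\Big)^{1/r}.
\end{equation}
\item[(b)] If $A_i$ and $A_j$ have no common eigenvalue whenever $i$ hears $j$, then $\cR(\cF)=\bar\Gamma=0$.
\end{enumerate}
\end{theorem}

\textbf{Proof:} (a) Put
\[
f_i(v)=\max\{h_i:\ h\in\mathbb R^N,\ |h_j|\le v_j\text{ for all }j,\ Mh=0\text{ on }\cU_i(r-1)\}.
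\]
If $z$ is feasible in \eqref{eq:F}, then each of the $n$ coordinates of $z(0)$ is feasible here, so $|z_i(0)|\le f_i(v)$. Conversely, let $h$ be feasible and let $\mathbf e$ be a unit vector with $|A^r\mathbf e|=|A^r|$. Then the motion $\xi_j(t)=h_jA^t\mathbf e$ is feasible in \eqref{eq:F}. Therefore
\begin{equation}\label{eq:common}
|A^r|f_i(v)\le F_i^{r,\eta}(v)\le|A^r|f_i(v)+\eta v_i\sum_{s<r}|A^s| .
\end{equation}
It follows that $g_r$ is $|A^r|$ times its value for the scalar agents. Taking $r$th roots and using Theorem~\ref{th:main} gives $\cR(\cF)=\rho(A)\gamma$.

By A1, the walk is almost surely killed or leaves $\cU_i(r-1)$. For a feasible $h$, the number $h_i$ is therefore the expected value of $h$ at the exit point, with killing counted as zero. The exit probabilities themselves form a feasible $h$ for $v=\one$. Hence $f_i(\one)=p_i(r)$, and \eqref{eq:walk} follows from Lemma~\ref{le:F}(c).

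(b) Take $r=nV(1)$ and $\eta=0$. Let $P$ be the product of the characteristic polynomials of the $A_j$ over the agents $j$ heard by $i$. Its degree is less than $r$. A feasible motion satisfies $\sum_jM_{ij}A_j^t\xi_j(0)=0$ for $0\le t<r$. Combining these equations with the coefficients of $P$ gives $M_{ii}P(A_i)\xi_i(0)=0$. Since $M_{ii}>0$ and $P(A_i)$ is invertible, $\xi_i=0$. Hence $\bar g_r=0$. \hfill$\square$

\subsubsection*{Event-Triggered Controllers with Finite Memory:}

We now return to the controller structure of \cite{kong}. Let $\tilde x_i(t)$ be the state last transmitted by agent $i$, and put $\tilde\delta=M\tilde x$, with $\tilde\delta=0$ at negative times. Consider any trigger that maintains
\begin{equation}\label{eq:trigger}
\|\tilde x_i(t)-x_i(t)\|\le\sigma\|\tilde\delta_i(t)\| .
\end{equation}
This includes dynamic thresholds bounded by $\sigma$. The gains below truncate a filter of the gain-margin type used in \cite{gu}, closely related to Polyak's heavy-ball method \cite{polyak}. The design is classical. What is new is its optimality among all protocols on tori, shown in Section~4.

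\begin{theorem}\label{th:fir}
Assume A1. Suppose that $A_i=A$, that each $B_i$ is invertible, and that each $M$ is symmetric with spectrum in $[\alpha,\beta]$, where $0<\alpha<\beta$. Put
\[
\gamma_0=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad k_0=\frac4{(\sqrt\beta+\sqrt\alpha)^2}.
\]
For every $\mu>\rho(A)\gamma_0$ there are $\kappa$, $\sigma>0$, $\varepsilon>0$ and $C$, independent of the network, such that
\begin{equation}\label{eq:fir}
u_i(t)=-k_0B_i^{-1}\sum_{h=0}^{\kappa-1}\gamma_0^{2h}A^{h+1}\tilde\delta_i(t-h)
\end{equation}
gives $\|x(t)\|\le C\mu^t\|x(0)\|$ under \eqref{eq:plant} and \eqref{eq:trigger}.
\end{theorem}

\textbf{Proof:} Fix $\mu'$ with $\rho(A)\gamma_0<\mu'<\mu$, and first take $\sigma=\varepsilon=0$. Diagonalize $M$ orthogonally. For an eigenvalue $s$ of $M$, the nonzero closed-loop poles are zeros of the functions
\[
z-a+k_0sa\sum_{h<\kappa}(\gamma_0^2a/z)^h,
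\]
where $a$ runs over the eigenvalues of $A$. As $\kappa\to\infty$, these converge, uniformly in $|z|\ge\mu'$ and $s\in[\alpha,\beta]$, to
\[
\frac{z^2-(1+\gamma_0^2-k_0s)az+\gamma_0^2a^2}{z-\gamma_0^2a}.
\]
We have $k_0\alpha=(1-\gamma_0)^2$ and $k_0\beta=(1+\gamma_0)^2$, so $|1+\gamma_0^2-k_0s|\le2\gamma_0$. Both roots of the numerator thus have modulus $\gamma_0|a|$, and the limit is bounded away from zero on $|z|\ge\mu'$. For large $\kappa$, all poles therefore lie in $|z|<\mu'$. By compactness of $[\alpha,\beta]$, the $t$th power of the augmented closed-loop matrix has Euclidean norm at most $C_1(\mu')^t$, uniformly over the networks.

If $\sigma\beta\le1/2$, then \eqref{eq:trigger} gives $\|\tilde x-x\|\le2\sigma\beta\|x\|$. The triggering errors and $w$ then act as an additive input of norm at most $C_2(\sigma+\varepsilon)\max_{h<\kappa}\|x(t-h)\|$. With $X_t=\max_{\tau\le t}\mu^{-\tau}\|x(\tau)\|$, variation of constants yields $X_{t+1}\le C_1\|x(0)\|+C_3(\sigma+\varepsilon)X_t$. It suffices to take $C_3(\sigma+\varepsilon)\le1/2$. \hfill$\square$

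\section{Example Studies}

The examples are evaluated analytically. All edges have unit weight. Unless stated otherwise, the agents share a nominal state matrix $A$.

\emph{The directed ring.} Extend the four-agent topology of \cite{kong} to $N$ agents, so that $\delta_i=2x_i-x_{i-1}$. Then $p_i(r)=2^{-r}$ for $r<N$, and $p_i(r)=0$ otherwise. Hence
\[
\cR(\cF)=\rho(A)/2 .
\]

Above the threshold, the dependence on $N$ can also be determined. Take scalar agents with $B_i=1$ and the two rules $a\pm\varepsilon$, where $a>2$ and $\varepsilon\le1$. Apply Theorem~\ref{th:obstruction} with $r=N-1$ and $V=N$, together with \eqref{eq:common} and Lemma~\ref{le:F}(c). No protocol is stabilizing if
\[
\varepsilon>12N^3(2/a)^{N-1}.
\]
In the other direction, put $w(-1)=x(0)$. Agent $j$ can compute $(Mw(s))_j$ at time $s+1$. At time $t$, agent $i$ therefore knows $(Mw(t-k))_{i-j}$ for $0\le j<k$. The identity
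\[
w_i=\sum_{j<k}2^{-j-1}(Mw)_{i-j}+2^{-k}w_{i-k}
\]
gives it $w_i(t-k)$ up to the last term when $k<N$, and exactly when $k\ge N$. Cancelling all known terms with $u_i(t)$ leaves
\[
x_i(t+1)=\sum_{k<N}(a/2)^kw_{i-k}(t-k),
\]
which is stable if $\varepsilon\sum_{k<N}(a/2)^k<1$. The supremum of the tolerable uncertainty levels is thus $(2/a)^{N+O(\log N)}$.

For $a=3$ and $\varepsilon=0.01$, a ring of at most $9$ agents can be stabilized, whereas a ring of $48$ or more cannot. If the nominal poles instead alternate between $3$ and $3.1$, Theorems~\ref{th:memory} and~\ref{th:values}(b) stabilize every even ring from the unit ball, without messages and at one common positive uncertainty level.

\emph{Undirected rings and tori.} Consider all $k$-dimensional tori with $b_i=b>0$. The spectrum of $M$ lies in $[b,b+4k]$, and the corresponding $\gamma_0$ satisfies $\gamma_0+\gamma_0^{-1}=2+b/k$. On a large torus, define
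\[
h(j_1,\dots,j_k)=\gamma_0^{\,r-j_1-\dots-j_k}
\]
on $\cU_0(r)$, and $h=0$ elsewhere. Then $|h|\le1$ and $Mh=0$ on $\cU_0(r-1)$, so $p_i(r)\ge\gamma_0^r$ and $\gamma\ge\gamma_0$. Theorem~\ref{th:fir} with $A=B_i=1$ and $\tilde x=x$ gives $\gamma\le\gamma_0$. Hence, for any input matrices allowed by A1,
\[
\cR(\cF)=\rho(A)\,\frac{\sqrt{b+4k}-\sqrt b}{\sqrt{b+4k}+\sqrt b}.
\]
For invertible $B_i$, no protocol improves on the rate approached by \eqref{eq:fir}.

For instance, take $k=1$ and $b=1/2$, so that $\gamma_0=1/2$. A common static gain stabilizes nominal scalar agents on all rings only if $|a|<5/4$. The memory controller \eqref{eq:fir} handles every $|a|<2$. For $|a|>2$, any positive uncertainty defeats every protocol on a large enough ring. The single-input agent $A=\operatorname{diag}\{1.5,1.6,1.7\}$, $B=(1,1,1)^\top$ has Mahler measure $4.08$, well above the value $2$ of the dynamic-filter bound. Nevertheless $\rho(A)<2$, so Theorem~\ref{th:memory} stabilizes it from the unit ball on every ring, without messages.

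\emph{One pinned agent.} Let the graphs be connected, undirected and of unbounded size, and let them satisfy A2. Suppose that a single agent $o$ is pinned, with weight $b$. Take $N>V(r)$, so that every agent $i$ has some agent at distance $r$. If $o\notin\cU_i(r-1)$, then $p_i(r)=1$.

Otherwise, regard the exit probabilities $h_j$ as voltages, equal to $1$ outside $\cU_i(r-1)$. The total current is $bh_o$, and a path of at most $2r$ unit resistors joins $o$ to the outside. Hence $1-h_o\le2rbh_o$. The minimum principle gives $p_i(r)\ge h_o\ge1/(1+2rb)$. Thus $\gamma=1$ and
\[
\cR(\cF)=\rho(A).
\]
Across such a family, no protocol guarantees a rate better than that of the nominal open loop.

\emph{Necessity of a growth assumption.} There are $6$-regular graphs of unbounded girth whose adjacency eigenvalues, apart from $\pm6$, lie in $[-2\sqrt5,2\sqrt5]$ \cite{lps}. Take $b_i=9/2$ and scalar agents with $A=a>0$ and $B_i=1$. Orient the $6$-regular tree so that each vertex has one parent and five children. A function that doubles from parent to child satisfies $Mh=0$, since $5\cdot2+\frac12=6+\frac92$. For large girth this gives $p_i(r)\ge2^{-r}$, so $\Gamma\ge a/2$ by \eqref{eq:common}.

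Now use $u_i(t)=-a\delta_i(t)/s_t$, where $s_t$ cycles through $9/2$, $33/2$ and the $k$ Chebyshev nodes of $[\frac{21}2-2\sqrt5,\frac{21}2+2\sqrt5]$. The nominal transition matrix over one period has Euclidean norm at most $Ca^{k+2}(2\sqrt5)^{-k}$, with $C$ independent of $k$ and of the graph. For fixed $k$, the uncertainty changes this bound by $O(\varepsilon)$, uniformly over the graphs. Hence $\cR(\cF)\le a/(2\sqrt5)<\Gamma$. Theorem~\ref{th:main} therefore fails if A2 is weakened to bounded degree.

\section{Conclusions}

For pinned networks of subexponential growth with finitely many weights and controllable agent types, the best decay rate under small time-varying fuzzy uncertainty equals the growth exponent $\Gamma$ of hidden motions. No amount of memory, nonlinearity or one-hop messaging improves on it. Linear periodic protocols always approach it. On vertex-transitive networks with a known bound on the initial state, memory alone does so. Agents with a common state matrix face the threshold $\rho(A)\gamma=1$, whereas disjoint spectra between neighbours remove the obstruction. The results do not decide asymptotic stability when $\Gamma=1$. They also leave open the optimal rate on graphs of exponential growth, and the message-free rate when $\Gamma<\bar\Gamma$.

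\begin{thebibliography}{99}
\bibitem{kong} S. Kong. Event-triggered memory control for interval type-2 fuzzy heterogeneous multi-agent systems. arXiv:2412.07471, 2024.
\bibitem{youxie} K. You and L. Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. \emph{IEEE Trans. Automat. Control} 56(10), 2011.
\bibitem{gu} G. Gu, L. Marinovici and F. L. Lewis. Consensusability of discrete-time dynamic multiagent systems. \emph{IEEE Trans. Automat. Control} 57(8):2085--2089, 2012.
\bibitem{tegling} E. Tegling, B. Bamieh and H. Sandberg. Scale fragilities in localized consensus dynamics. arXiv:2203.11708, 2022.
\bibitem{farnam} A. Farnam and A. Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{Proc. ICML}, 2017.
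\bibitem{alon} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}, 3rd edition. Wiley, 2008.
\bibitem{lemmens} B. Lemmens and R. Nussbaum. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.
\bibitem{micchelli} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
\bibitem{hat} N. Alon, O. Ben-Eliezer, C. Shangguan and I. Tamo. The hat guessing number of graphs. \emph{J. Combin. Theory Ser. B} 144, 2020.
\bibitem{wits} H. S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control} 6(1), 1968.
\bibitem{brockett} R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Automat. Control} 45(7), 2000.
\bibitem{polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4(5), 1964.
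\bibitem{lps} A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. \emph{Combinatorica} 8(3), 1988.
\end{thebibliography}

\end{document}
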